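# Network Tomography Against Routers That Hide the Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss tomography recovers a routing tree without help from the routers, provided that they forward packets faithfully. We ask how much of the tree the routers can conceal by dropping packets on purpose, if each of the $N$ destinations must keep a fraction $a$ of the packets it would otherwise receive. For binary trees whose internal links have length at least $\Delta$ under the additive loss metric, the largest number of topologies that can be given identical distances is $\Theta(\min\{N,1/(a\Delta)\})^N$. For fixed $\Delta$, the same order holds when the whole distribution of the measurements must be identical. Each halving of the delivered traffic therefore hides one more bit per destination, up to an additive constant. The upper bound comes from a distance-based algorithm that lists the possible links of a tree of any degree, under any dropping policy. The algorithm tolerates distance errors up to the optimal $l_\infty$-radius $\frac12$.

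**Index terms:** Network tomography, topology obfuscation, additive metrics, list decoding, VC dimension.

## 1 Introduction

Network tomography studies what end hosts can learn about the interior of a network. Under multicast probing, destinations that share a link tend to lose the same probes, and these correlations reveal the routing tree (e.g., [1], [2]). Ni and Tatikonda [3] turned the correlations into an additive metric and recovered the tree with a rooted neighbor-joining (RNJ) algorithm. One of their motivations is that routers often refuse traceroute for reasons of privacy, whereas tomography only needs them to forward packets.

Routers that value their privacy can go further. They can drop packets on purpose, in a coordinated pattern that cancels true correlations and creates false ones. Dropping every packet hides everything, so the question is one of price: *how much of the routing tree can be hidden at a given loss of throughput?*

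Two lines of earlier work are related. The first designs *obfuscation schemes*. NetHide [4] alters traceroute responses, while ProTO [5], AntiTomo [6], SecureNT [7] and RoTO [8] perturb delay measurements. The closest to our question is RoTO, which bounds the success of the inference by Fano's inequality and then optimizes a surrogate objective numerically. We know of no result in this line that determines the best privacy achievable at a given cost.

The second line studies *inference from imperfect measurements*. RNJ tolerates distance errors of a constant fraction of the shortest link [3], in the sense of Atteson [9]. Bowden and Veitch [10] give classes of spatially dependent losses under which the tree remains identifiable. Pignolet, Schmid and Tredan [11] study the topologies that are consistent with traceroute data when some routers are anonymous. The guarantees of [3] and [10] do not cover deliberate drops, which can change distances without bound and destroy identifiability.

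Since the tree cannot be identified, we bound the list of its possible values. This idea comes from list decoding [12] and has been applied to clustering [13]. Kleinberg [14] used the VC dimension of a family of cuts in a different network monitoring problem. Our results are as follows.

- **Inference.** Whatever the routers do, the distances confine the links of the tree to a family of VC dimension $O(1/(a\Delta))$. For fixed $a$ and $\Delta$, this family has polynomial size and can be listed in polynomial time.
- **Masking.** We characterize exactly when a tree can imitate independent losses, and we construct policies that make many trees indistinguishable.
- **Trade-off.** The two sides match up to a constant number of bits per destination (Theorem 1). When end-to-end success rates are bounded below, the dependence on $\Delta$ is $1/\Delta$ against distance-based algorithms and $\ln(1/\Delta)$ against arbitrary algorithms.

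Section 2 defines the model. Section 3 shows what remains of an additive metric after deliberate drops, and Section 4 develops the listing algorithm. Section 5 constructs the dropping policies. Section 6 derives the trade-off, and Section 7 concludes.

## 2 Network Model and Masking Problem

A routing tree $T$ connects a source $s$ to a set $D$ of $N$ destinations, which are its leaves. The source has one child, and each internal node (router) has at least two. We write $e_v$ for the link into node $v$ and $C_v\subseteq D$ for the destinations at or below $v$. The set $C_v$ is the *cluster* of $e_v$, and the clusters determine the topology. A link is *internal* if it joins two internal nodes.

A probe crosses link $e$ if its state $Z_e$ equals 1, which has probability $\alpha_e\in(0,1)$. The link states are independent. As in [3], the length of $e$ is $d(e)=-\ln\alpha_e$, and $\rho(i,j)$ is the distance from $s$ to the nearest common ancestor of $i$ and $j$. Let $X_i$ be the product of the link states on the path to $i$, and let $p_i=\mathbb P(X_i=1)$. Then
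$$\mathbb P(X_iX_j=1)=p_i\,p_j\,e^{\rho(i,j)}.$$

Throughout the paper,
$$0<\Delta\le\tfrac12,\qquad \alpha=e^{-\Delta},\qquad \epsilon=1-\alpha,\qquad L=\ln(1/\epsilon).$$
Thus $\epsilon$ is the loss rate of a link of length $\Delta$, and $\ln(1/\Delta)\le L\le\ln(1/\Delta)+0.3$.

**Definition 1.** A *mask* is a random vector $A\in\{0,1\}^D$ independent of the link states, and a *policy* is the law of a mask. Destination $i$ observes $Y_i=A_iX_i$. The policy has *retention* $a>0$ if $a_i:=\mathbb P(A_i=1)\ge a$ for all $i$.

This definition allows the routers to know the tree, share random bits and write headers. A router holding the probe has learned only that the links above it are working. Once the random bits are fixed, it therefore acts as it would if all links worked, and $A_i$ records whether $i$ would be reached in that case. Conversely, the last-hop routers can implement any mask from shared random bits. We exclude retransmissions and side channels that report the current state of other links. Section 4.3 allows masks that depend on earlier probes.

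With $Y_s\equiv1$, the distance formula of [3] gives the *masked distances*
$$\tilde d(i,j)=\ln\frac{\mathbb P(Y_i=1)\,\mathbb P(Y_j=1)}{\mathbb P(Y_iY_j=1)^2},\qquad i,j\in D\cup\{s\}.\tag{1}$$
They may be infinite when $i,j\in D$.

A few arbitrary trees can be confused at little cost.

**Proposition 1.** *Let $T_1,\dots,T_M$ be trees on $D$ with all $p_i\ge p$. They have policies with retention $p^{M-1}$ under which $Y$ has the same law.*

*Proof.* On each tree, let the mask be the coordinatewise product of independently simulated outcome vectors $X$ of the other $M-1$ trees. In every case $Y$ is a product of independent outcome vectors of all $M$ trees. ∎

No algorithm can therefore promise a single tree close to the true one. We measure privacy by the number of trees that remain possible.

**Definition 2.** Fix $N,a,\Delta$ and $p>0$. Consider binary trees on $D$ whose internal links have length at least $\Delta$ and whose destinations have $p_i\ge p$, each equipped with a policy with retention $a$. Let $\Lambda_{\rm dist}$ be the largest number of distinct topologies among such pairs that have the same masked distances. Let $\Lambda_{\rm law}$ be the largest number among such pairs that have the same law of $Y$.

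Clearly $\Lambda_{\rm law}\le\Lambda_{\rm dist}\le(2N-3)!!\le(2N)^N$.

## 3 Additive Metrics under Masking

The score function of RNJ, applied to (1), is $\tilde\rho(i,j)=\frac12[\tilde d(s,i)+\tilde d(s,j)-\tilde d(i,j)]$. For distinct destinations, its exponential is
$$G(i,j):=e^{\tilde\rho(i,j)}=\frac{\mathbb P(Y_iY_j=1)}{\mathbb P(Y_i=1)\,\mathbb P(Y_j=1)}=e^{\rho(i,j)}\,\frac{\mathbb E[A_iA_j]}{a_ia_j}.\tag{2}$$
The last factor can be zero or as large as $1/a$. However, it is an entry of a positive semidefinite matrix whose diagonal is at most $1/a$. This limits its effect on large groups of destinations.

Let $H$ be a nonnegative symmetric function on pairs of distinct destinations. For disjoint $S,S'\subseteq D$, sum over ordered pairs to define
$$\operatorname{in}_H(S,S')=\sum_{i\ne j\in S}H(i,j)+\sum_{i\ne j\in S'}H(i,j),\qquad \operatorname{cr}_H(S,S')=2\sum_{i\in S,\ j\in S'}H(i,j).$$

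**Definition 3.** A set $C\subseteq D$ is *$k$-admissible* for $H$ if $\operatorname{in}_H(S,S')>\operatorname{cr}_H(S,S')$ for all $S\subseteq C$ and $S'\subseteq D\setminus C$ with $|S|=|S'|=k$.

A family of sets *shatters* $F$ if every subset of $F$ is the intersection of $F$ with a member. Its *VC dimension* is the largest size of a shattered set. We use the Sauer–Shelah lemma [15], [16]: a family of VC dimension at most $\kappa$ has at most $\sum_{j\le\kappa}\binom mj$ distinct intersections with any $m$-element set. For $m\ge\kappa\ge1$, this sum is at most $(3m/\kappa)^\kappa$.

**Lemma 1.** *For every $H$, the $k$-admissible sets have VC dimension less than $2k$.*

*Proof.* Suppose that they shatter a set $F$ of size $2k$. Then $\operatorname{in}_H(S,F\setminus S)>\operatorname{cr}_H(S,F\setminus S)$ for every $k$-element set $S\subseteq F$. Choose such an $S$ uniformly at random. A given pair in $F$ lies on one side with probability $\frac{k-1}{2k-1}<\frac12$. Since $H\ge0$, the mean of $\operatorname{in}_H-\operatorname{cr}_H$ is at most zero, a contradiction. ∎

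The next lemma will show that true clusters are admissible. The weights $\lambda_i$ will absorb errors in the distances from the source.

**Lemma 2.** *Consider any tree and any policy with retention $a$. Let $C$ be the cluster of an internal link of length at least $\Delta$, and let $H(i,j)=\lambda_i\lambda_jG(i,j)$ with all $\lambda_i>0$. For all nonempty $S\subseteq C$ and $S'\subseteq D\setminus C$, there is a number $Q\ge(\sum_{i\in S}\lambda_i)^2$ such that*
$$\operatorname{cr}_H(S,S')\le e^{-\Delta/2}Q,\qquad \operatorname{in}_H(S,S')\ge(1-\theta)Q,\qquad\text{where }\ \theta=\frac{\sum_{i\in S\cup S'}\lambda_i^2}{a\,(\sum_{i\in S}\lambda_i)^2}.$$

*Proof.* Let $u$ be the upper endpoint of the link, and put $x=e^{d(s,u)}\ge1$. The path to a destination $j\notin C$ branches off the path from $s$ to $u$ at some node, possibly $u$. Hence $x_j:=e^{\rho(i,j)}$ is the same for all $i\in C$, and $x_j\le x$. Moreover,
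$$e^{\rho(i,i')}\ge xe^{\Delta}\quad(i\ne i'\in C),\qquad e^{\rho(j,j')}\ge\min\{x_j,x_{j'}\}\quad(j\ne j'\notin C).\tag{3}$$

Put $W_i=\lambda_iA_i/a_i\ge0$. Then $\mathbb EW_i=\lambda_i$ and $\mathbb EW_i^2\le\lambda_i^2/a$. By (2), $H(i,j)=e^{\rho(i,j)}\mathbb E[W_iW_j]$. Define
$$\Phi=\sum_{i\in S}W_i,\qquad \Psi_y=\sum_{j\in S':\,x_j\ge y}W_j,\qquad Q=\int_0^x\mathbb E\big[e^\Delta\Phi^2+\Psi_y^2\big]\,dy.$$
Jensen's inequality gives
$$Q\ge xe^\Delta\Big(\sum_{i\in S}\lambda_i\Big)^2.\tag{4}$$
Since $2\Phi\Psi_y\le e^{-\Delta/2}(e^\Delta\Phi^2+\Psi_y^2)$, we have
$$\operatorname{cr}_H(S,S')=\int_0^x\mathbb E[2\Phi\Psi_y]\,dy\le e^{-\Delta/2}Q.$$

Finally, expand the squares in $Q$ and apply (3) to the off-diagonal terms:
$$\begin{aligned}Q&=xe^\Delta\sum_{i,i'\in S}\mathbb E[W_iW_{i'}]+\sum_{j,j'\in S'}\min\{x_j,x_{j'}\}\,\mathbb E[W_jW_{j'}]\\&\le\operatorname{in}_H(S,S')+\frac{xe^\Delta}{a}\sum_{i\in S\cup S'}\lambda_i^2.\end{aligned}$$
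By (4), the last term is at most $\theta Q$. ∎

## 4 Cluster Listing Algorithm

### 4.1 General Trees

Number the destinations $1,\dots,N$.

---

*Algorithm 1: Cluster Listing for General Trees*

**Input:** Estimated distances $\hat d$ between the nodes in $D\cup\{s\}$; an integer $k\ge2$.

1. For distinct $i,j\in D$, compute $\hat H(i,j)=\exp\big(\frac12[\hat d(s,i)+\hat d(s,j)-\hat d(i,j)]\big)$. Set $\mathcal C_0=\{\emptyset\}$.
2. For $m=1,\dots,N$, form the sets $C$ and $C\cup\{m\}$ for all $C\in\mathcal C_{m-1}$. Let $\mathcal C_m$ consist of those that are $k$-admissible for $\hat H$ on the ground set $\{1,\dots,m\}$.

**Output:** The family $\mathcal C_N$.

---

Admissibility is preserved when the ground set is restricted. Hence $\mathcal C_N$ is exactly the family of $k$-admissible subsets of $D$.

**Proposition 2.** *Let $0\le r<\frac12$ and $k=\lceil 8/((1-2r)a\Delta)\rceil$. Consider any tree and any policy with retention $a$. Suppose that every input distance is within $r\Delta$ of the masked distance, and is infinite when the latter is. Then Algorithm 1 outputs the cluster of every link of length at least $\Delta$.*

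*Proof.* Singletons and $D$ are admissible vacuously, so consider an internal link. Put $\lambda_i=\exp(\frac12[\hat d(s,i)-\tilde d(s,i)])$, and let $H$ be as in Lemma 2. Then
$$e^{-r\Delta/2}\le\lambda_i\le e^{r\Delta/2},\qquad e^{-r\Delta/2}H\le\hat H\le e^{r\Delta/2}H.$$
For $|S|=|S'|=k$, we have
$$\theta\le\frac{2e^{2r\Delta}}{ak}\le\frac{3.3}{ak}<\frac7{16}(1-2r)\Delta\le1-e^{-(1-2r)\Delta/2}.$$
The last step uses $1-e^{-y}\ge\frac78y$ for $0\le y\le\frac14$. Lemma 2 now gives
$$\operatorname{in}_{\hat H}(S,S')\ge e^{-r\Delta/2}(1-\theta)Q>e^{r\Delta/2}e^{-\Delta/2}Q\ge\operatorname{cr}_{\hat H}(S,S').\qquad∎$$

The condition $r<\frac12$ cannot be weakened, even without masking. The example is a variant of the one in [9].

**Proposition 3.** *Under distance errors of $\Delta/2$, a list guaranteed to contain the cluster of every link of length at least $\Delta$ must have at least $2^N-N-2$ members on some input.*

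*Proof.* For each $C$ with $2\le|C|\le N-1$, take the tree whose only internal link has cluster $C$ and length $\Delta$. Give its other links length 1. All distances between distinct terminals are $2$ or $2+\Delta$. The constant input $2+\Delta/2$ is within $\Delta/2$ of every one of these trees. ∎

### 4.2 Trees with Bounded Degree

We pass from clusters to topologies by a centroid decomposition.

**Lemma 3.** *Let $\mathcal C$ be a family of subsets of $D$ with VC dimension at most $\kappa$, where $\kappa\ge1$. Consider the topologies in which every node has at most $b$ children and every internal link has its cluster in $\mathcal C$. There are at most $(900(b+1)^2\kappa)^N$ of them.*

*Proof.* Delete the source. A topology is then specified by a *shape*, which is an unlabeled ordered tree with $N$ leaves and fewer than $2N$ nodes, and by a bijection $\varphi$ from its leaves to $D$. The Catalan bound gives at most $16^N$ shapes. Fix one, let $P_v$ be its set of leaves below node $v$, and put $m=(b+1)^2\kappa$.

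Starting with the set of all leaves, split each part $R$ with $|R|>m$ as follows. Walk down from the root, always to a child with the most elements of $R$ below it. Stop at the first node $v$ with $|R\cap P_v|\le\frac b{b+1}|R|$. Then $|R\cap P_v|>\frac1{b+1}|R|>1$, so $e_v$ is an internal link. Split $R$ into $R\cap P_v$ and $R\setminus P_v$. Both have size at most $\frac b{b+1}|R|$. The splits depend only on the shape.

We specify $\varphi$ by giving the images of the parts from the top down. Given $\varphi(R)$, the set $\varphi(R\cap P_v)=\varphi(R)\cap\varphi(P_v)$ is the intersection of $\varphi(R)$ with a member of $\mathcal C$. The number of choices for it is at most
$$(3|R|/\kappa)^\kappa\le\exp\big(2\sqrt{\kappa|R|}\big).$$
Charge $2\sqrt{\kappa/|R|}$ to each element of $R$. The split parts containing a given leaf shrink geometrically and have size above $m$. That leaf is therefore charged at most
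$$2\sqrt{\kappa/m}\,\sum_{j\ge0}\Big(\frac b{b+1}\Big)^{j/2}\le\frac2{b+1}\cdot2(b+1)=4.$$

There are thus at most $e^{4N}$ choices for the images of the final parts. Within these parts, there are at most $\prod|R|!\le m^N$ bijections. Since $16e^4<900$, the lemma follows. ∎

Lemmas 1 and 3 and Proposition 2 give the following bound.

**Corollary 1.** *Fix an input $\hat d$, and let $r$ and $k$ be as in Proposition 2. Consider trees with at most $b$ children per node and internal links of length at least $\Delta$, under policies with retention $a$. At most $(1800(b+1)^2k)^N$ topologies can have masked distances within $r\Delta$ of $\hat d$.*

### 4.3 Complexity and Consistency

By Lemma 1, each $\mathcal C_m$ has at most $N^{2k}$ members. An admissibility test examines at most $N^{2k}$ pairs $(S,S')$. Algorithm 1 therefore uses $N^{O(k)}$ arithmetic operations.

We now allow the routers to adapt to everything that happened on earlier probes.

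**Assumption 1.** The link states of probe $t$ have the law in Section 2. They are independent of the earlier link states and of the masks $A^{(1)},\dots,A^{(t)}$, taken jointly.

Bars denote averages over $n$ probes. The *empirical distances* are obtained from (1) by replacing probabilities with these averages.

**Proposition 4.** *Suppose that Assumption 1 holds, all $p_i\ge p$, and*
$$n\ge\frac{5000\,\ln(2N^2/\eta)}{\Delta^2(ap)^4}.$$
*Run Algorithm 1 on the empirical distances with $k=\lceil8/(a\Delta)\rceil$. With probability at least $1-\eta$, either $\bar A_i<a$ for some $i$, or the output contains the cluster of every link of length at least $\Delta$.*

*Proof.* Put $\tau=\Delta(ap)^2/100$. Each of the errors
$$\bar Y_i-\bar A_ip_i,\qquad \overline{Y_iY_j}-\overline{A_iA_j}\;\mathbb P(X_iX_j=1)$$
is an average of martingale differences with conditional range at most 1. By the Azuma–Hoeffding inequality, each exceeds $\tau$ in absolute value with probability at most $2e^{-2n\tau^2}$. With probability at least $1-\eta$, none does. Fix such an outcome, and suppose that all $\bar A_i\ge a$.

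Apply Lemma 2 to the empirical law of the $n$ masks, with $\lambda_i=\bar A_ip_i/\bar Y_i$. Since $\tau\le ap/200$, we have $0.99\le\lambda_i\le1.01$. Also $\hat H(i,j)=\overline{Y_iY_j}/(\bar Y_i\bar Y_j)$, so
$$|\hat H(i,j)-H(i,j)|\le\frac{\tau}{\bar Y_i\bar Y_j}\le\frac\Delta{99}.$$
For $|S|=|S'|=k$, we have $Q\ge0.98k^2$ and $\theta\le2.1/(ak)<0.27\Delta$. Using $1-e^{-\Delta/2}\ge\frac7{16}\Delta$, we obtain
$$\operatorname{in}_{\hat H}(S,S')-\operatorname{cr}_{\hat H}(S,S')\ge\Big(\frac7{16}-0.27\Big)\Delta\cdot0.98k^2-\frac{4k^2\Delta}{99}>0.\qquad∎$$

For fixed $a,\Delta,p$, the list is thus obtained from $O(\log N)$ probes, even against adaptive routers.

## 5 Masking Policies

### 5.1 Imitating Independent Losses

The simplest disguise makes the destinations independent, with prescribed success rates $\beta_i\in(0,1)$. It is related to domination by product measures [17], but here the mask must be chosen without seeing the losses. Define, from the leaves upward,
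$$t_i=\frac{\beta_i}{\alpha_{e_i}}\quad(i\in D),\qquad t_v=\frac{1}{\alpha_{e_v}}\Big(1-\prod_{c\text{ child of }v}(1-t_c)\Big).\tag{5}$$

**Local Rule.** When router $v$ receives the probe, it selects each child $c$ independently with probability $t_c$, conditioned on selecting at least one. It forwards the probe to the selected children. The link $e_v$ out of the source is offered the probe with probability $t_v$; equivalently, the first router discards it with probability $1-t_v$.

This rule needs no headers, memory or shared randomness. No more elaborate policy can do better.

**Proposition 5.** *Some policy makes the $Y_i$ independent with means $\beta_i$ if and only if $t_v\le1$ for all $v\ne s$. In that case the local rule does so.*

*Proof.* Suppose that all $t_v\le1$. We claim that if $e_v$ is offered the probe with probability $t_v$, then the outcomes in $C_v$ have the required law. This is clear for a leaf. An internal node $v$ is reached with probability $\alpha_{e_v}t_v=1-\prod_c(1-t_c)$. This cancels the conditioning in the rule, so its children are offered the probe independently with probabilities $t_c$. The claim follows by induction.

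For the converse, identify binary vectors with sets. Suppose that a suitable policy exists, and choose a lowest node $v$ with $t_v>1$. It is not a leaf, because $\beta_i\le\alpha_{e_i}$. Let $X'\subseteq C_v$ be the set of destinations whose links from $e_v$ downward all work. Then $Y\cap C_v=A'\cap X'$, where $A'$ equals $A\cap C_v$ if all links above $e_v$ work and is empty otherwise. As $A'$ and $X'$ are independent, the law $\mu$ of $A'$ satisfies
$$\sum_{R'\supseteq R}\mu(R')=\frac{\prod_{i\in R}\beta_i}{\mathbb P(R\subseteq X')}\qquad(R\subseteq C_v).$$
By Möbius inversion, these equations have a unique solution among signed measures.

Let $\mu_1$ be the law of the mask produced by the local rule at $v$ and below. This mask is never empty. The calculation in the first paragraph is linear in $t_v$, and shows that $(1-t_v)\delta_\emptyset+t_v\mu_1$ solves the equations. Hence $\mu(\emptyset)=1-t_v<0$, a contradiction. ∎

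This also shows that Corollary 1 needs a degree bound. For even $N\ge4$, attach $N/2$ sibling pairs to one hub, and give every link length $\Delta$. Let the hub forward to all its children, and use the local rule with $t_i=1-\sqrt\epsilon$ below it. Given that the hub is reached, the destinations are independent and identically distributed. All $(N-1)!!$ pairings then have the same law, with retention $1-\sqrt\epsilon$.

### 5.2 Masking Against Arbitrary Algorithms

Let $B\le N$ be powers of two. Take the complete binary tree on $D$ with all links of length $\Delta$, and call its subtrees with $B$ leaves *blocks*. Let $\mathcal F_B$ be the family of trees obtained by permuting the destinations within each block. Its number of topologies is
$$\big(B!/2^{B-1}\big)^{N/B}\ge(B/6)^N.\tag{6}$$

**Proposition 6.** *If $a\le\frac12$ and $4\le B\le L/(3a)$, the trees in $\mathcal F_B$ have policies with retention $a$ under which $Y$ has the same law.*

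*Proof.* Write $B=2^h$. Routers above the blocks, and the roots of the blocks, forward to both children. Below the root of each block, use the local rule with value $t_\ell$ at the nodes of height $\ell$, where
$$t_{h-1}=1,\qquad t_{\ell-1}=1-\sqrt{1-\alpha t_\ell}.$$
These values satisfy (5). By Proposition 5, given that the probe reaches the root of a block, its destinations are independent with mean $\alpha t_0$. The law of $Y$ is therefore the same throughout $\mathcal F_B$. Each destination has retention $t_0/\alpha^{h-1}$.

To bound this, put $y_\ell=-\ln(1-t_\ell)$. Then $y_{h-2}=L/2$, and for $1\le\ell\le h-2$,
$$2y_{\ell-1}=y_\ell-\ln\big(1+\epsilon(e^{y_\ell}-1)\big).$$
Thus $y_{\ell-1}\le y_\ell/2$. It follows that $\sum_{\ell\le h-2}y_\ell\le L$ and $\epsilon e^{y_\ell}\le\sqrt\epsilon$ for $\ell\le h-2$. Using $\ln(1+z)\le z$ and $e^y-1\le y+y^2e^y/2$, we get
$$2y_{\ell-1}\ge\alpha y_\ell\Big(1-\frac{\sqrt\epsilon\,y_\ell}{2\alpha}\Big).$$

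Since $\sqrt\epsilon\,L\le\frac34$ and $\alpha\ge0.6$, the terms $\sqrt\epsilon\,y_\ell/(2\alpha)$ sum to at most $\frac58$. The product of the factors in parentheses is therefore at least $\frac13$, and
$$y_0\ge\frac13\Big(\frac\alpha2\Big)^{h-2}\frac L2=\frac{2L}{3B}\,\alpha^{h-2}.$$
Finally, $t_0\ge\frac12\min\{y_0,1\}$. The retention is at least $\min\{L/(3B),\frac12\}\ge a$. ∎

### 5.3 Masking Against Distance-Based Algorithms

Much larger blocks can be hidden if only the distances must agree.

**Proposition 7.** *Let $B=qm$, where $q\le1/\Delta$ and $m\le1/(2a)$ are powers of two. The trees in $\mathcal F_B$ have policies with retention $a$ and the same masked distances.*

*Proof.* Mask the blocks independently. Fix a block with root $w$. For distinct destinations $i,i'$ in it, let $g(i,i')$ be the number of links from $w$ to their nearest common ancestor. We construct a mask with
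$$\mathbb EA_i=\frac1{2m},\qquad \mathbb E[A_iA_{i'}]=\frac{\alpha^{g(i,i')}}{4m^2}.\tag{7}$$
By (2), this gives $G(i,i')=e^{d(s,w)}$ for every pair in the block. For pairs in different blocks, $G=e^\rho$. The values of $G$ and of $\mathbb P(Y_i=1)$ are then the same throughout $\mathcal F_B$, and they determine the masked distances.

*Step 1: activate groups.* Divide the block into $q$ subtrees with $m$ leaves, called groups. Name each group by the binary string describing its path from $w$. For a nonzero string $z$, let $g(z)$ be its number of leading zeros. Distinct groups $x,y$ then have their nearest common ancestor $g(x\oplus y)$ links below $w$. The numbers $\pi_z=1-\alpha^{g(z)}$ satisfy
$$\sum_{z\ne0}\pi_z\le\Delta\sum_{z\ne0}g(z)\le\Delta\sum_{g\ge0}g\,\frac{q}{2^{g+1}}=\Delta q\le1.$$

With probability $\pi_z$, form the pairs $\{x,x\oplus z\}$ and activate one group from each pair, using independent fair coins. With the remaining probability, activate every group independently with probability $\frac12$. Each group is active with probability $\frac12$. Distinct groups $x,y$ are both active with probability $(1-\pi_{x\oplus y})/4=\alpha^{g(x\oplus y)}/4$.

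*Step 2: select destinations.* Independently in each active group, select at most two destinations. Select the pair $\{i,i'\}$ with probability $\alpha^{g(i,i')}/(2m^2)$. Select the singleton $\{i\}$ with probability
$$\frac1m-\sum_{i'\ne i}\frac{\alpha^{g(i,i')}}{2m^2}\ge0,$$
where the sum is over the group. These probabilities total at most 1, and with the remaining probability we select nobody. Each destination of an active group is selected with probability $1/m$.

Set $A_i=1$ for the selected destinations and $A_i=0$ for the others. Multiplying the probabilities of the two steps gives (7), both within a group and across groups. ∎

## 6 Privacy-Throughput Trade-off

We need one more upper bound, which uses the whole law of the outcomes.

**Proposition 8.** *Fix a law of $Y$ with all $\mathbb P(Y_i=1)\ge\beta>0$. Take the clusters of all links of length at least $\Delta$, in all trees that produce this law under some policy. This family has VC dimension at most $L/(\beta\ln\frac32)$.*

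*Proof.* View $Y$ as a set, and suppose that $F$ is shattered. For each $S\subseteq F$, choose a tree, a policy and a link $e$ whose cluster meets $F$ in $S$. The event $Z_e=0$ has probability at least $\epsilon$, forces $Y\cap S=\emptyset$, and is independent of $Y\cap(F\setminus S)$. Hence
$$\mathbb E\big[2^{|Y\cap F|}\,\mathbf 1\{Y\cap S=\emptyset\}\big]\ge\epsilon\,\mathbb E\big[2^{|Y\cap(F\setminus S)|}\big].$$
Both sides depend only on $S$ and the fixed law. Averaging over all $S\subseteq F$ and applying Jensen's inequality gives
$$1\ge\epsilon\,\mathbb E\big[(3/2)^{|Y\cap F|}\big]\ge\epsilon\,(3/2)^{\beta|F|}.\qquad∎$$

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $N\ge2$ be a power of two, $0<a\le\frac12$, and $0<p\le e^{-\Delta(1+\log_2N)}$. Then*
$$c_1\min\Big\{N,\frac1{a\Delta}\Big\}\le\Lambda_{\rm dist}^{1/N}\le c_2\min\Big\{N,\frac1{a\Delta}\Big\},\tag{8}$$
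$$c_1\min\Big\{N,\frac La\Big\}\le\Lambda_{\rm law}^{1/N}\le c_2\min\Big\{N,\frac1{a\Delta},\frac L{ap}\Big\}.\tag{9}$$
*The upper bounds hold for all $N\ge2$ and all $a,p\in(0,1]$.*

*Proof.* The upper bound in (8) follows from Corollary 1 with $b=2$ and $r=0$, together with $\Lambda_{\rm dist}\le(2N)^N$. It also bounds $\Lambda_{\rm law}$. The remaining upper bound in (9) follows from Proposition 8 with $\beta=ap$ and Lemma 3.

The condition on $p$ ensures that the trees in $\mathcal F_B$ are allowed in Definition 2. In Proposition 7 we can choose $q$ and $m$ so that $\min\{N,1/(8a\Delta)\}\le B\le N$. Then (6) gives the lower bound in (8).

If $\min\{N,L/(3a)\}\ge4$, let $B$ be the largest power of two not exceeding this minimum. Proposition 6 and (6) give the lower bound in (9). Otherwise, that bound follows from $\Lambda_{\rm law}\ge1$ once $c_1\le\frac1{12}$. ∎

The condition on $p$ is mild, since every binary tree has a path with at least $\log_2N-1$ internal links.

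**Corollary 2.** *Fix $\Delta$. Uniformly over $N,a,p$ as in Theorem 1, both $\log_2\Lambda_{\rm dist}$ and $\log_2\Lambda_{\rm law}$ equal*
$$N\log_2\min\{N,1/a\}+O(N).$$

A binary topology takes $N\log_2N+O(N)$ bits to describe. The retention at which a fraction $\gamma\in(0,1)$ of these bits can be hidden is therefore $\Theta(N^{-\gamma})$. Hiding all but $O(N)$ of them forces $a=O(1/N)$, which is the rate of serving a bounded number of destinations per probe.

When $p$ is bounded below, (9) is also tight in $\Delta$. Up to constant factors, the routers can then hide blocks of $1/(a\Delta)$ destinations from the distances, but only blocks of $\ln(1/\Delta)/a$ destinations from the full law, both capped at $N$. On links with little loss, additive metrics are thus much easier to defeat than the measurements from which they are computed.

We have not closed the gap in (9) when $\Delta$ and $p$ both tend to zero.

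**Conjecture 1.** *The upper bound in (9) remains true with $L/a$ in place of $L/(ap)$.*

## 7 Conclusion

We have studied loss tomography when the routers drop packets in order to conceal the routing tree. Deliberate drops multiply the exponentiated RNJ scores by the entries of a positive semidefinite matrix. This can erase any single comparison, but it leaves the possible clusters in a family of small VC dimension. The resulting listing algorithm applies to general trees, withstands adaptive routers, and has the optimal error radius. For binary trees with a fixed minimum link length, simple local policies match its bound up to a constant number of bits per destination.
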